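# Capacity of Linear Readouts from Arbitrarily Oriented Manifolds: How Many Objects Can Be Classified When Their Views Are Neither Random nor Equivariant?

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of objects that a linear readout can classify under all views is known in two opposite situations: when the object manifolds are oriented at random, and when they are full orbits of an equivariant representation. Pooled convolutional codes and heterogeneous neural populations belong to neither. We determine the capacity for manifolds of bounded dimension drawn from any sub-Gaussian distribution in quantitative general position. The neurons may be dependent, and their responses need not be even approximately Gaussian. The fraction of separable dichotomies falls from one to zero at a load given by a min–max formula that involves a single manifold. The formula recovers Cover's capacity for points, the replica prediction for randomly oriented manifolds, and the fixed-subspace law for equivariant representations. We also determine the optimal margin, including for partial orbits. Finally, we show that ordinary general position is not enough: with only two views per object, there may be no sharp capacity at all.

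## 1 Introduction

A recognition system must give the same answer for every view of an object. In a layer of $N$ neurons, these views trace out an object manifold. A basic measure of the quality of the layer is its **perceptron capacity**, the number of manifolds to which a linear readout can attach random binary labels. For points in general position, Cover (1965) showed that this number is $2N$, whatever their distribution.

Two exact answers are available for manifolds. Chung et al. (2018) assumed that each manifold is oriented at random, and derived a capacity that depends only on its shape. Farrell et al. (2022) observed that equivariant representations are far from this model, because all orbits are aligned with the same invariant subspaces. They proved that the capacity is then $2N_0$, where $N_0$ is the dimension of the subspace fixed by the group, and that shape plays no role. Their proof averages over the group. It gives no exact value when equivariance is broken, as it is by max pooling, or when the views form only part of a group.

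We show that both answers are instances of one formula. Let $K$ be the cone of readouts that respond nonnegatively to all views of one random object. Let $w\sim\mathcal N(0,C)$ be independent of the object. For a positive definite matrix $H$, write $\|v\|_H^2=v^\top Hv$, and let $\operatorname{dist}_H$ be the associated distance. Define $P_c$ by

$$
\frac1{P_c}\;=\;\inf_{C\succ0}\ \sup_{H\succ0}\ \frac{\mathbb E\operatorname{dist}_H(w,K)^2}{\mathbb E\|w\|_H^2}. \tag{1}
$$

Our contributions are as follows.

- We prove that $P_c$ is the sharp threshold for linear separability, with no assumption of random orientation or of independence between neurons (Theorem 1).
- We determine the optimal margin under weaker conditions, which allow the degeneracies of exactly equivariant codes (Theorem 2).
- We show that general position, the only hypothesis of Cover's theorem, does not imply a sharp threshold for manifolds (Theorem 4).
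- We apply the theory to populations with several cell types, partial orbits, and networks with nonlinear pooling.

### 1.1 Related works

Two bodies of work are closest to ours. The first concerns the capacity of structured data. Gardner (1988) computed the capacity of random points with a margin, and Shcherbina & Tirozzi (2003) proved her formula. López et al. (1995) and Rotondo et al. (2020) treated randomly oriented pairs and multiplets. The general replica theory of Chung et al. (2018) was applied to deep networks by Cohen et al. (2020). Wakhloo et al. (2023) allowed correlations between manifolds, which we do not consider, while keeping the model isotropic across neurons. Isotropic Gaussian models can be handled rigorously with the inequality of Gordon (1988) or the kinematic formula of Amelunxen et al. (2014). Slatton et al. (2026) use the latter to measure a given data set after a random projection, through a quantity that involves all its manifolds at once. Häberle & Bölcskei (2026) bound the number of dichotomies of low-dimensional data, and Dirksen et al. (2026) bound the size of invariant networks that interpolate a data set. To our knowledge, no threshold formula was known for manifolds with a general distribution of orientations.

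The second concerns high-dimensional convex optimization. Universality theorems (Oymak & Tropp, 2018; Montanari & Saeed, 2022; Mallory et al., 2025) replace the data by Gaussian data with the same covariance. In our setting that replacement can change the capacity (Section 4.1). We use the cavity, or leave-one-out, method (Mézard, 1989; El Karoui, 2018). We obtain Gaussian cavity fields by applying an inequality of Chatterjee (2009) to the sampling of the objects. Variational problems with a constraint like (3) below occur for a fixed number of projections of Gaussian data in Montanari & Zhou (2022) and Asgari et al. (2025). Our passage from convex losses to exact separability borrows the small-ball idea of Mendelson (2015) and a decoupling argument of Adamczak et al. (2011).

## 2 Problem formulation

Fix a compact **shape** $\mathcal S\subset\mathbb R^k$ that spans $\mathbb R^k$ and whose convex hull avoids the origin. An **object** is a random matrix $X\in\mathbb R^{k\times N}$, and its **manifold** is $M=\{X^\top s:s\in\mathcal S\}$. If $\mathcal S$ is the standard basis, the rows of $X$ are $k$ arbitrary views. If $\mathcal S=\{1\}\times\mathcal S_0$, the first row is a center and the other rows are the axes of a continuous manifold. We call the law of $X$ an **ensemble**.

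Put $m(h)=\min_{s\in\mathcal S}\langle s,h\rangle$. A readout $v$ assigns the label $y\in\{\pm1\}$ to every view if $m(yXv)>0$. Given $P$ independent objects, let $f(P)$ be the expected fraction of the $2^P$ dichotomies that some readout realizes. We absorb a uniform random label into $X$, so from now on $X$ and $-X$ have the same law. The cone in (1) is $K=\{v:m(Xv)\ge0\}$.

The function $m$ is concave, positively homogeneous and Lipschitz. Write $t_-=\max(-t,0)$. Our assumptions on $\mathcal S$ give a vector $h_0$ and a constant $c>0$ with

$$
m(h_0)=1,\qquad m(h)_-+m(-h)_-\ge c|h|. \tag{2}
$$

We consider sequences of ensembles with $N\to\infty$. The shape, and the constants in the following conditions, stay fixed. We write $\Pi_W$ for projection onto $W$, and $s_k$ for the $k$-th singular value.

**(A1) Light tails.** For every unit vector $v$, $\ \mathbb E\exp(|Xv|^2/L^2)\le2$.

**(A2) Quantitative general position.** For every $\delta>0$ there is $L_\delta$ such that, for large $N$, every subspace $W$ of dimension at least $\delta N$ satisfies $\|\sqrt N/s_k(X\Pi_W)\|_{L^{\log N}}\le L_\delta$.

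**(A3) Distance from the origin.** $\|\sqrt N/\operatorname{dist}(0,\operatorname{conv}M)\|_{L^{\log N}}\le L$.

Condition (A2) says that a large fixed subspace rarely flattens the manifold. It implies (A3), with a different constant.

An invertible linear change of the neural coordinates affects neither $f$ nor $P_c$. We call an ensemble **regular** if (A1) and (A2) hold after whitening, that is, in coordinates where $\mathbb EX^\top X=I$. The next proposition, proved in Appendix A.4, supplies many examples.

**Proposition 1.** *Let $X=Y+\sigma Z$ before labelling. Suppose that $Y-\mathbb EY$ satisfies (A1), that $Z$ is an independent standard Gaussian matrix, and that $\sigma>0$ is fixed. Then the ensemble is regular.*

For example, every mixture of centered Gaussian matrices with covariance eigenvalues in $[1/L,L]$ is regular.

## 3 Perceptron Capacity of Arbitrarily Oriented Manifolds

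### 3.1 Correcting a Gaussian readout

A **correction rule at load $P$** is a pair $(w,u)$ of random vectors in $\mathbb R^N$, defined jointly with $X$, such that

$$
w\sim\mathcal N(0,C)\text{ is independent of }X,\qquad P\,\mathbb E[uu^\top]\preceq C. \tag{3}
$$

The vector $u$ may depend on $w$, on $X$, and on further randomness.

One can think of $w$ as a readout trained on the other objects, and of $u$ as the change that a new object requires. The inequality in (3) says that $P$ such changes fit within the variance of the readout in every direction.

Let $\Gamma\subset O(N)$ be a compact group such that $X\gamma$ has the law of $X$ for all $\gamma\in\Gamma$. The trivial group is allowed. We call a matrix **invariant** if it commutes with $\Gamma$, and define $P_c^\Gamma$ by restricting (1) to invariant $C$ and $H$.

**Lemma 1.** *$P_c^\Gamma$ is the supremum of the loads that admit a rule with invariant $C\succ0$ and $w+u\in K$ almost surely.*

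*Proof.* Fix $C$, and let $\mathcal U$ be the set of matrices $\mathbb Euu^\top$ with $w+u\in K$. It is nonempty, since we can take $u=-w$. It is convex, since we can choose between two corrections by tossing a coin. The minimax theorem gives

$$
\inf\{t:\ U\preceq tC\text{ for some }U\in\mathcal U\}
=\sup_{H\succeq0,\ \operatorname{tr}HC=1}\ \inf_{U\in\mathcal U}\operatorname{tr}HU .
$$

The inner infimum is nonnegative, concave in $H$, and unchanged when $H$ is conjugated by an element of $\Gamma$. We may therefore restrict to invariant $H\succ0$. For such $H$, the inner infimum equals $\mathbb E\operatorname{dist}_H(w,K)^2$. ∎

For regular ensembles,

$$
cN\le P_c^\Gamma\le P_c\le 2N. \tag{4}
$$

For the last bound, take $H=C^{-1}$. The denominator of (1) is then $N$, and the numerator is at least $1/2$ because $K$ lies in a half-space. For the first bound, whiten and take $C=I$ and $u=-X^\top(XX^\top)^{-1}Xw$. Hölder's inequality, (A1) and (A2) give $\mathbb Euu^\top\preceq O(1/N)I$.

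### 3.2 Generalization of Cover's theorem

**Theorem 1.** *For regular ensembles and fixed $\varepsilon\in(0,1)$,*

$$
f(P)\to1\ \text{ if }P\le(1-\varepsilon)P_c,\qquad f(P)\to0\ \text{ if }P\ge(1+\varepsilon)P_c .
$$

*The same holds with $P_c^\Gamma$ in place of $P_c$.*

**Remark:** Separability here is exact: every view of every object must be classified correctly. Since the fraction of separable dichotomies lies in $[0,1]$, it converges in probability as well as in mean.

The next result does not need (A2). Define the optimal margin of the sample and its one-object counterpart by

$$
\kappa_*=\max_{|v|\le1}\min_{\mu\le P}m(X_\mu v),
$$

$$
\kappa_c=\sup\{\kappa:\text{ some rule at load }P\text{ has }\operatorname{tr}C\le1\text{ and }m(X(w+u))\ge\kappa\text{ a.s.}\}.
$$

**Theorem 2.** *Assume (A1), (A3) and $P\asymp N$. Then $\kappa_*-\kappa_c\to0$ in probability. This remains true if $\kappa_c$ is defined using only invariant $C$.*

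Both theorems rest on the following statement about convex losses.

**Theorem 3.** *Assume (A1) and $P\asymp N$. For a fixed convex Lipschitz function $\ell:\mathbb R^k\to\mathbb R$, put*

$$
\mathcal E=\min_v\Big\{\frac1P\sum_{\mu\le P}\ell(X_\mu v)+\frac{|v|^2}2\Big\},\qquad
\Phi=\inf_{\text{rules at load }P}\Big\{\mathbb E\,\ell(X(w+u))+\frac{\operatorname{tr}C}2\Big\}.
$$

*Then $\mathbb E|\mathcal E-\Phi|\to0$. This remains true if $\Phi$ is defined using only invariant $C$.*

Theorems 3 and 2 are proved in Appendices A.2 and A.3. Here we deduce Theorem 1 from them. We work in whitened coordinates and use two inequalities.

First, $\mathbb E|Xv|^2=|v|^2$ and (A1) imply $\mathbb E|Xv|\ge c|v|$. By (2) and the symmetry of $X$, there is $c_0>0$ with

$$
\mathbb E\,m(Xv)_-\ge c_0|v|\qquad\text{for all }v. \tag{5}
$$

Second, let $(w,u)$ be a rule at load $P$, and let $Y$ be any random matrix with $\mathbb EY^\top Y=I$. Since $u$ lies in the range of $C$, the Cauchy–Schwarz inequality gives

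$$
\mathbb E|Yu|\le\big(\mathbb E\|YC^{1/4}\|_F^2\big)^{1/2}\big(\mathbb E|C^{-1/4}u|^2\big)^{1/2}\le\frac{\operatorname{tr}C^{1/2}}{\sqrt P}. \tag{6}
$$

The next lemma shows that a rule whose covariance is spread over many directions can be adjusted at little cost.

**Lemma 2.** *Assume (A1), (A2) and $P\asymp N$. Given $b,r,\varepsilon>0$, there is $\eta>0$ such that the following holds for large $N$. Let $(w,u)$ be a rule at load $P$ with $\operatorname{tr}C\le b$ and $\operatorname{tr}C^{1/2}\ge r\sqrt N$. Let $e$ be a random vector in $\mathbb R^k$ with $\|e\|_{L^4}\le\eta$. Then there is a rule $(w,u')$ at load $P/(1+\varepsilon)$ with $Xu'=Xu+e$.*

*Proof.* Let $W$ be spanned by the eigenvectors of $C$ with eigenvalue at least $\delta/N$. If $\dim W<\delta N$, then $\operatorname{tr}C^{1/2}\le\sqrt{\delta N}(1+\sqrt b)$. Hence $\dim W\ge\delta N$ for a suitable $\delta=\delta(b,r)$.

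Set $z=\Pi_WX^\top(X\Pi_WX^\top)^{-1}e$, so that $Xz=e$. For every $v$,

$$
|\langle v,z\rangle|\le|X\Pi_Wv|\;s_k(X\Pi_W)^{-2}\,|e|.
$$

Hölder's inequality, (A1) and (A2) give $P\,\mathbb Ezz^\top\preceq O(\eta^2/N)\Pi_W\preceq O(\eta^2)C$. Take $u'=u+z$ and use $u'u'^\top\preceq(1+\varepsilon/2)uu^\top+(1+2/\varepsilon)zz^\top$. ∎

*Proof of Theorem 1.* We write $P_c$ for $P_c^\Gamma$. Since $f$ is nonincreasing, it suffices to treat the two loads nearest to $(1\pm\varepsilon)P_c$. By (4), both are of order $N$.

*Below capacity.* Let $P=\lfloor(1-\varepsilon)P_c\rfloor$. Lemma 1 gives a rule at load $(1+\varepsilon)P$ with $w+u\in K$. Scale it so that $\operatorname{tr}C=1$.

Since $m$ is Lipschitz, $|Xu|\ge c\,m(Xw)_-$. By (5), $\mathbb E|Xu|$ is bounded below, and then (6) gives $\operatorname{tr}C^{1/2}\ge r\sqrt N$ for a constant $r>0$. Apply Lemma 2 with $e=\eta h_0/|h_0|$. The result is a rule at load $P$ with margin $\eta/|h_0|$. By Theorem 2, $\kappa_*>0$ with probability tending to one.

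*Above capacity.* Let $P_1=\lceil(1+\varepsilon/2)P_c\rceil$, $P_2=\lceil(1+\varepsilon)P_c\rceil$ and $n=P_2-P_1$. Suppose that $f(P_2)\ge\rho>0$ along a subsequence. We will construct a rule that contradicts Lemma 1.

Let $\mathcal K$ be the intersection of the cones of the first $P_1$ objects. We first show that $\mathcal K$ is wide. The centered process

$$
Z_v=\sum_{P_1<\mu\le P_2}\big(\mathbb E\,m(Xv)_--m(X_\mu v)_-\big)
$$

is independent of $\mathcal K$ and has sub-Gaussian increments of size $O(\sqrt n\,|v-v'|)$. Its supremum over $v\in\mathcal K$ with $|v|\le1$ is nonnegative. By (5), this supremum is at least $c_0n$ whenever all $P_2$ objects are separable. Talagrand's comparison inequality (Appendix A.1) therefore gives

$$
\rho c_0n\le O(\sqrt n)\,\mathbb E|\Pi_{\mathcal K}\zeta|,
$$

where $\zeta$ is an independent standard Gaussian vector. Hence $\mathbb E|\Pi_{\mathcal K}\zeta|^2\ge4rP_1$ for a constant $r>0$.

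Now append to each of the first $P_1$ objects an independent standard Gaussian row $a_\mu^\top$. Apply Theorem 3 to the enlarged objects with the loss $\ell(h,t)=\beta\,m(h)_--t$, where $\beta$ is a large constant. Put $\zeta=P_1^{-1/2}\sum_\mu a_\mu$. The readout $v=\Pi_{\mathcal K}\zeta/\sqrt{P_1}$ has objective value $-|\Pi_{\mathcal K}\zeta|^2/(2P_1)$, so $\mathbb E\mathcal E\le-2r$. For large $N$ there is thus a rule at load $P_1$, with invariant $C$, such that

$$
\beta\,\mathbb E\,m(X(w+u))_--\mathbb E\langle a,u\rangle+\tfrac12\operatorname{tr}C<-r .
$$

Adding a sufficiently small independent isotropic Gaussian to $w$, we may assume $C\succ0$. By (6),

$$
\mathbb E\langle a,u\rangle\le\operatorname{tr}C^{1/2}/\sqrt{P_1}\le\sqrt{N\operatorname{tr}C/P_1}.
$$

It follows, with constants independent of $\beta$, that

$$
\operatorname{tr}C=O(1),\qquad\operatorname{tr}C^{1/2}\ge r\sqrt{P_1},\qquad\mathbb E\,m(X(w+u))_-=O(1/\beta).
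$$

It remains to remove the small violations. The event $\mathcal B=\{m(X(w+u))<-\beta^{-1/2}\}$ has probability $O(\beta^{-1/2})$. On $\mathcal B$, replace $u$ by zero and set $e=-Xw$. Off $\mathcal B$, set $e=\beta^{-1/2}h_0$. Then (3) still holds, and $m(X(w+u)+e)\ge0$ almost surely.

The moments of $|Xw|$ are bounded, so $\|e\|_{L^4}\to0$ as $\beta\to\infty$, uniformly in $N$. For large $\beta$, Lemma 2 gives a rule with $w+u'\in K$ at load $P_1/(1+\varepsilon/4)>P_c$. This contradicts Lemma 1. ∎

### 3.3 General position is not enough

Cover's theorem needs no quantitative hypothesis. For manifolds, some further hypothesis is unavoidable.

**Theorem 4.** *For every $\varepsilon\in(0,1/2)$ there is $\delta>0$ with the following property. For infinitely many $N$, some ensemble of two-view objects has a density on $\mathbb R^{2\times N}$ and satisfies*

$$
\delta\le f(P)\le1-\delta\qquad\text{whenever }(1+\varepsilon)N\le P\le(2-\varepsilon)N .
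$$

*Proof.* Write $\mathbb R^N=U_0\oplus\dots\oplus U_J$ with $d_j=\dim U_j=\lceil(1+\varepsilon/4)^j\rceil$. An object has level $j$ with probability $d_j/N$. Its views are then $x\pm x'$, where $x$ and $x'$ are independent standard Gaussians in $U_j$ and $U_{j+1}$. At level $J$ we set $x'=0$.

Take a Poisson number of objects with mean $\alpha N$. The levels are then independent, and level $j$ contains $n_j\sim\operatorname{Poisson}(\alpha d_j)$ objects.

First let $\alpha=2-\varepsilon/2$. By Cover's theorem, the centers at level $j$ are separated by some $v_j\in U_j$ with a probability that is positive and is $1-O(e^{-cd_j})$. The product of these probabilities is bounded below, uniformly in $J$. When all levels succeed, $\sum_jt^jv_j$ separates all views for small $t>0$.

Next let $\alpha=1+\varepsilon/2$. Consider the event that $n_j\ge d_{j+1}$ for all $j<J$, and that two centers in the line $U_0$ have opposite signs. By Poisson tail bounds and the same product argument, its probability is bounded below. On this event, let $v=\sum_jv_j$ respond nonnegatively to all views. Each object at level $j$ gives

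$$
\langle v_j,x\rangle\ge|\langle v_{j+1},x'\rangle| .
$$

The opposite centers force $v_0=0$. If $v_j=0$, then $v_{j+1}$ is orthogonal to at least $d_{j+1}$ independent Gaussian vectors, so it vanishes too. Thus $v=0$ almost surely.

By monotonicity and concentration of the Poisson total, the two lower bounds transfer to $P=\lfloor(2-\varepsilon)N\rfloor$ and $P=\lceil(1+\varepsilon)N\rceil$. Strict separability is an open condition on the views. So is the absence of a nonzero readout with nonnegative responses. Adding sufficiently small independent Gaussian noise to each view therefore preserves both bounds up to a factor of two, and gives the ensemble a density. ∎

## 4 Example Applications

### 4.1 Randomly oriented manifolds

If $\Gamma$ acts irreducibly, every invariant symmetric matrix is a scalar. Theorem 1 then gives the following.

**Corollary 1.** *A regular ensemble with an irreducible symmetry group has capacity $(1+o(1))N/\mathbb E\operatorname{dist}(\zeta,K)^2$, where $\zeta\sim\mathcal N(0,I_N)$.*

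For independent standard Gaussian entries, the denominator tends to $\mathbb E\min\{|h-t|^2:m(h)\ge0\}$ with $t\sim\mathcal N(0,I_k)$. This is the zero-margin formula of Chung et al. (2018). The corollary shows that any irreducible symmetry can take the place of random orientation.

Even here, the covariance does not determine the capacity. Two views at angle $\psi$ contribute $1/2+\psi/\pi$ to the denominator. Suppose that each object has two Gaussian views whose correlation is $0$ or $\varrho$, with equal probability. As $\varrho\to1$, the limiting capacity per neuron tends to $4/3$. For the Gaussian ensemble with the same covariance, it tends to $6/5$.

### 4.2 Populations with several cell types

Suppose there are finitely many cell types, and a fraction $a_j>0$ of the neurons has type $j$. The columns of $X$ are independent, with law $\mathcal N(0,\Sigma_j)$ for type $j$, where $\Sigma_j\succ0$ is fixed. For a positive vector $p$, put $V(p)=\sum_ja_jp_j\Sigma_j$.

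**Corollary 2.** *The capacity is $(\alpha_c+o(1))N$, where*

$$
\frac1{\alpha_c}=\inf_{p>0}\ \sup_{q>0}\
\frac{\mathbb E_{t\sim\mathcal N(0,V(p))}\ \min_{m(h)\ge0}\,(h-t)^\top V(q)^{-1}(h-t)}{\sum_ja_jp_j/q_j}.
$$

*Proof.* The ensemble is regular by Proposition 1. Let $\Gamma$ rotate the neurons of each type among themselves. Then $C$ and $H$ act on type $j$ as scalars $p_j$ and $1/q_j$. The ratio in (1) is $1/N$ times the displayed ratio, with each $\Sigma_j$ replaced by a sample covariance.

The ratio is unchanged by scaling $p$ or $q$, so we may take both in the simplex. There the numerator converges uniformly and is bounded away from zero. ∎

Shape alone can be very misleading in this model. Let almost all neurons respond nearly identically to two views, so that the capacity is close to $2N$. Give the remaining neurons nearly opposite responses and a very large gain. The two views become nearly antipodal, and randomly oriented manifolds of that shape have capacity close to $2N/3$.

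## 5 G-Equivariant Neural Networks

### 5.1 Full and partial orbits

Let $\pi$ be an orthogonal representation of a finite group $G$. Let $\Pi_0$ project onto its fixed subspace, of dimension $N_0\ge3$. Take $r\sim\mathcal N(0,I_N)$, and let the rows of $X$ be the views $\pi(g)r$. This ensemble can violate (A2), but the formula still returns the capacity found by Farrell et al. (2022).

**Proposition 2.** *For full orbits, $P_c=2N_0$.*

*Proof.* The centroid $x=\Pi_0r$ lies in $\operatorname{conv}M$. Applying $\Pi_0$ to a rule for the orbit gives a rule for the point $x$ in dimension $N_0$. So $P_c\le2N_0$ by (4).

Conversely, take $C=\Pi_0+t(I-\Pi_0)$ and $u=m(Xw)_-\,x/|x|^2$. Every view has inner product $|x|^2$ with $x$, so $w+u\in K$. The vector $u$ lies in the fixed subspace, and $\mathbb Euu^\top\to\Pi_0/(2N_0)$ as $t\to0$. ∎

Now keep only $k$ arbitrary views $\pi(g_1)r,\dots,\pi(g_k)r$, such as the shifts by a few pixels. Group averaging no longer reduces the problem to points. However, (A1) holds. Condition (A3) holds when $N_0\asymp N$, because every point of $\operatorname{conv}M$ projects to $\Pi_0r$. Theorem 2 therefore determines the optimal margin for every such partial orbit.

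### 5.2 Pooling operations

After local pooling, a code $r$ is equivariant only to a subgroup $G'\subset G$, say of fixed index $k$. Let $g_1,\dots,g_k$ represent the cosets $G'g$, and let $\Pi_0$ now project onto the subspace fixed by $G'$.

By Lemma 1 of Farrell et al. (2022), labelled orbits are separable exactly when their centroids are. Applied to $G'$, this reduces all $G$-views of an input $x$ to the matrix $X$ with rows

$$
\Pi_0\,r(g_1x),\ \dots,\ \Pi_0\,r(g_kx).
$$

In a standard convolutional network, $X$ has one column per channel. For average pooling the rows coincide. For nonlinear pooling they differ, and Farrell et al. state only bounds on the capacity. Theorem 1 gives its value.

**Corollary 3.** *If the reduced matrix $X$ is regular, the pooled code can classify $(1+o(1))P_c$ objects under all $G$-views, and no more. Here $P_c$ is given by (1) for the $k$ rows of $X$.*

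Suppose, for example, that the inputs are generated from a Gaussian latent vector, and that the map from this vector to $X$ has bounded Lipschitz constant. Then $X-\mathbb EX$ satisfies (A1) by Gaussian concentration. If the $k$ reduced views also carry independent Gaussian perturbations of any fixed variance, Proposition 1 applies. The network may have any depth, and may have been trained on independent data.

## 6 Discussion and Conclusion

Formula (1) reduces the classification of many manifolds to a question about one. The matrix $C$ describes how the readout distributes its weight among directions. The matrix $H$ selects the directions in which the objects' demands on that weight are greatest. Under random orientation both are scalars, and only shape matters. Under equivariance $C$ concentrates on the fixed subspace, and only the dimension of that subspace matters.

Our results assume independent objects, light tails, and manifolds of fixed dimension. When (A2) fails, we determine the margin up to $o(1)$, which does not settle separability with a vanishing margin. Theorem 4 shows that such degenerate ensembles can behave quite differently. Manifolds of growing dimension, and the width of the transition in the regular case, remain open.

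## Reproducibility Statement

The paper contains no experiments. Appendix A.1 states the standard results that we use. Appendices A.2, A.3 and A.4 prove Theorem 3, Theorem 2 and Proposition 1.

## References

Adamczak, R., Litvak, A., Pajor, A., and Tomczak-Jaegermann, N. Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. *Constr. Approx.*, 34, 2011.

Amelunxen, D., Lotz, M., McCoy, M., and Tropp, J. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 3, 2014.

Asgari, K., Montanari, A., and Saeed, B. Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv preprint, 2025.

Chatterjee, S. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Relat. Fields*, 143, 2009.

Chung, S., Lee, D., and Sompolinsky, H. Classification and geometry of general perceptual manifolds. *Phys. Rev. X*, 8, 2018.

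Cohen, U., Chung, S., Lee, D., and Sompolinsky, H. Separability and geometry of object manifolds in deep neural networks. *Nat. Commun.*, 11, 2020.

Cover, T. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*, 14, 1965.

Dirksen, S., Finke, P., and Geuchen, P. Memorization capacity of invariant convolutional neural nets. arXiv:2610.38938, 2026.

El Karoui, N. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Relat. Fields*, 170, 2018.

Farrell, M., Bordelon, B., Trivedi, S., and Pehlevan, C. Capacity of group-invariant linear readouts from equivariant representations: how many objects can be linearly classified under all possible views? *ICLR*, 2022. arXiv:2110.07472.

Gardner, E. The space of interactions in neural network models. *J. Phys. A*, 21, 1988.

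Gordon, Y. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

Häberle, K. and Bölcskei, H. Function-counting theory for low-dimensional data structures. arXiv:2607.01010, 2026.

López, B., Schröder, M., and Opper, M. Storage of correlated patterns in a perceptron. *J. Phys. A*, 28, 1995.

Mallory, M., Huang, K., and Austern, M. Universality of high-dimensional logistic regression and a novel CGMT under dependence with applications to data augmentation. *COLT*, 2025.

Mendelson, S. Learning without concentration. *J. ACM*, 62, 2015.

Mézard, M. The space of interactions in neural networks: Gardner's computation with the cavity method. *J. Phys. A*, 22, 1989.

Montanari, A. and Saeed, B. Universality of empirical risk minimization. *COLT*, 2022.

Montanari, A. and Zhou, K. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv preprint, 2022.

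Oymak, S. and Tropp, J. Universality laws for randomized dimension reduction, with applications. *Inf. Inference*, 7, 2018.

Rotondo, P., Cosentino Lagomarsino, M., and Gherardi, M. Counting the learnable functions of geometrically structured data. *Phys. Rev. Research*, 2, 2020.

Shcherbina, M. and Tirozzi, B. Rigorous solution of the Gardner problem. *Commun. Math. Phys.*, 234, 2003.

Slatton, W., Chou, C.-N., and Chung, S. Linear readout of neural manifolds with continuous variables. arXiv:2603.10956, 2026.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Wakhloo, A., Sussman, T., and Chung, S. Linear classification of neural manifolds with correlated variability. *Phys. Rev. Lett.*, 131, 2023.

## A Appendix

### A.1 Notation and standard tools

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms. A random quantity is $\tilde O(a)$ if, for every fixed $p$, its $L^p$ norm is at most $a(\log P)^{O_p(1)}$. We use the following facts.

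**Norm of the data.** Under (A1), the stack $\mathbf X$ of $n$ independent objects satisfies $\mathbb E\|\mathbf X\|^p=O_p((n+N)^{p/2})$. Indeed, $\mathbb E\exp(|\mathbf Xv|^2/L^2)\le2^n$ for each unit $v$, and the sphere has a $1/2$-net of size $5^N$.

**Poincaré inequalities.** Let $F$ be a smooth function of a standard Gaussian vector, with finite fourth moment and variance $\sigma^2$. Then $\sigma^2\le\mathbb E|\nabla F|^2$. Put

$$
\Lambda=(\mathbb E|\nabla F|^4)^{1/4}(\mathbb E\|\nabla^2F\|^4)^{1/4}.
$$

The law of $F$ is within total variation distance $2\sqrt5\,\Lambda/\sigma^2$ of $\mathcal N(\mathbb EF,\sigma^2)$ (Chatterjee, 2009, Theorem 2.2). The two characteristic functions at $1$ also differ by at most $\sigma^2$. Combining the two bounds gives

$$
\big|\mathbb Ee^{iF}-e^{i\mathbb EF-\sigma^2/2}\big|\le3\sqrt\Lambda. \tag{7}
$$

**Talagrand's comparison inequality.** Suppose that a centered process on $T\subset\mathbb R^N$ satisfies $\|Z_v-Z_{v'}\|_{\psi_2}\le b|v-v'|$. Then $\mathbb E\sup_TZ_v\le O(b)\,\mathbb E\sup_T\langle\zeta,v\rangle$ for a standard Gaussian $\zeta$ (Vershynin, 2018, Section 8.6).

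**Mecke's formula.** Let $\mathcal X$ be a Poisson process with $P$ points on average. Then $\mathbb E\sum_{x\in\mathcal X}\Psi(x,\mathcal X)=P\,\mathbb E\Psi(x',\mathcal X+x')$, where $x'$ is an independent point drawn from the normalized intensity.

**Powers–Størmer inequality.** Positive semidefinite matrices satisfy $\|C^{1/2}-\bar C^{1/2}\|_F^2\le\|C-\bar C\|_1$.

### A.2 Convex losses: proof of Theorem 3

Mollifying $\ell$ changes $\mathcal E$ and $\Phi$ by an arbitrarily small amount. We may therefore assume that $\ell$ is smooth, with bounded derivatives of orders one to three.

Put $A_\mu=X_\mu/\sqrt P$ and $A=X/\sqrt P$, and multiply all readouts and rules by $\sqrt P$. Then $P\mathcal E$ is the minimum of $\sum_\mu\ell(A_\mu w)+|w|^2/2$, and $P\Phi$ is the infimum over rules of

$$
\operatorname{cost}(w,u)=P\,\mathbb E\,\ell(A(w+u))+\tfrac12\operatorname{tr}C .
$$

The norm of the stack $\mathbf A$ of the $A_\mu$ has bounded moments. By stationarity, the minimizer satisfies $|w|=O(\|\mathbf A\|\sqrt P)$.

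Let $w_\mu$ be the minimizer without object $\mu$. Strong convexity gives $|w-w_\mu|=O(\|A_\mu\|)$. The two minimum values differ by a number between $\ell(A_\mu w)$ and $\ell(A_\mu w_\mu)$. Both of these have bounded second moments, because $w_\mu$ is independent of $A_\mu$. The Efron–Stein inequality gives $\operatorname{Var}\mathcal E=O(1/P)$. It remains to compute $\mathbb E\mathcal E$.

**Step 1: sampling by Gaussian switches.** Draw a **pool** of $\operatorname{Poisson}(P^3)$ independent objects $A_i$. Give each an independent standard Gaussian switch $\xi_i$. Choose $t$ with $\Pr(\xi_i>t)=P^{-2}$, and call object $i$ **active** if $\xi_i>t$. The active objects form a Poisson process with mean size $P$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\theta_i=\chi((\xi_i-t)\log P)$. Since $t=O(\sqrt{\log P})$, an active object has $\theta_i=1$ with probability $1-o(1)$. From now on, $w$ minimizes

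$$
\sum_i\theta_i\,\ell(A_iw)+\tfrac12|w|^2. \tag{8}
$$

Couple (8) with the original problem so that they share as many objects as possible. The number $n$ of objects whose weights differ has mean $o(P)$. At either minimizer, the two objectives differ by $O(n+\sqrt n\,\|\mathbf A\||w|)$, where $\mathbf A$ stacks the objects of both problems. Hence the expected minimum of (8) is $P\,\mathbb E\mathcal E+o(P)$.

Below, sums over $i$ and the stack $\mathbf A$ include only active objects. Derivatives of $\ell$ with a subscript $i$ are evaluated at $A_iw$. Define

$$
Q=\Big(I+\sum_i\theta_iA_i^\top\nabla^2\ell_i\,A_i\Big)^{-1},\qquad\bar Q=\mathbb EQ,\qquad C=\mathbb Eww^\top .
$$

We have $0\prec Q\preceq I$ and $\operatorname{tr}C=O(P)$. Flipping the signs of all objects shows that $\mathbb Ew=0$.

**Step 2: a fresh object sees a Gaussian field.** Let $A$ be an independent object, and let $R$ be a deterministic $N\times N$ matrix with $\|R\|\le1$. Let $B$ be the stack of $A$ and $AR$. Put $w_G=C^{1/2}\zeta$, where $\zeta$ is an independent standard Gaussian vector.

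**Lemma 3.** *For every continuous function $\Psi$ of polynomial growth, uniformly in $R$,*

$$
\mathbb E\Psi(Bw,BQB^\top)-\mathbb E\Psi(Bw_G,B\bar QB^\top)\to0 .
$$

*Proof.* The columns of $QA_i^\top$ are independent of $A$ and have norm at most $\|\mathbf A\|$. So (A1) and a union bound give

$$
\max_i\|A_iQB^\top\|=\tilde O(P^{-1/2}). \tag{9}
$$

Fix $e\in\mathbb R^{2k}$. Put $a=B^\top e$, $F=\langle a,w\rangle$ and $p_i=A_iQa$.

Condition on the pool and on $B$. Differentiate the stationarity equation $w+\sum_i\theta_iA_i^\top\nabla\ell_i=0$ along a unit direction $v$ in the space of switches. This gives

$$
\dot w=-Q\sum_i\theta_i'v_iA_i^\top\nabla\ell_i,
$$

$$
\ddot w=-Q\sum_iA_i^\top\Big(\theta_i''v_i^2\nabla\ell_i+2\theta_i'v_i\nabla^2\ell_i\,A_i\dot w+\theta_i\nabla^3\ell_i[A_i\dot w,A_i\dot w]\Big),
$$

$$
a^\top\dot Qa=-\sum_ip_i^\top\Big(\theta_i'v_i\nabla^2\ell_i+\theta_i\nabla^3\ell_i[A_i\dot w]\Big)p_i .
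$$

The derivatives $\theta_i'$ and $\theta_i''$ are $O(\log^2P)$, and they vanish for inactive objects. Uniformly in $v$, we have $|\dot w|=\tilde O(1)$, and hence $\sum_i|A_i\dot w|^2=\tilde O(1)$. By (9),

$$
|\langle a,\ddot w\rangle|\le\tilde O(1)\max_i|p_i|=\tilde O(P^{-1/2}),
$$

$$
|a^\top\dot Qa|\le\tilde O(\sqrt P)\max_i|p_i|^2=\tilde O(P^{-1/2}).
$$

Thus, given the pool and $B$, the variance of $a^\top Qa$ is $o(1)$ on average. By (7), the conditional characteristic function of $F$ is on average within $o(1)$ of the Gaussian one with the same conditional mean and variance.

We next remove the conditioning on the pool. Let $\psi$ be any of $F$, $F^2$ and $a^\top Qa$. Given $B$, it depends only on the active objects and their weights, and it has bounded moments. Let $\psi'$ use the same pool with independent switches, and let $\psi''$ use an independent pool and switches. Then

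$$
\mathbb E\big(\mathbb E[\psi\mid\text{pool},B]-\mathbb E[\psi\mid B]\big)^2=\mathbb E\psi\psi'-\mathbb E\psi\psi'' .
$$

The expected number of objects active under both sets of switches is $1/P$. By Poisson thinning, we can couple $\psi'$ and $\psi''$ so that they agree with probability at least $1-2/P$. The right side is therefore $O(P^{-1/2})$.

It follows that $BQB^\top-B\bar QB^\top\to0$ in probability, and that

$$
\mathbb E[e^{iF}\mid B]-e^{-a^\top Ca/2}\to0\qquad\text{in }L^1.
$$

So the joint characteristic functions of the two pairs in the lemma differ by $o(1)$. Both pairs have bounded moments of all orders. Passing to weakly convergent subsequences proves the claim for any sequence of matrices $R$. ∎

**Step 3: adding the fresh object.** For $h\in\mathbb R^k$ and $V\succeq0$, let $\varphi(h,V)$ be the unique solution of

$$
\varphi=-\nabla\ell(h+V\varphi).
$$

It is obtained by minimizing $\ell(h+V^{1/2}z)+|z|^2/2$ over $z$. With $D=\nabla^2\ell(h+V\varphi)$, define

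$$
J(h,V)=-\partial_h\varphi=D(I+VD)^{-1}.
$$

We have $0\preceq J\preceq D$. Both $\varphi$ and $J$ are bounded and continuous.

Add $A$ to (8) with weight one. Call the new minimizer $w^+$ and the new inverse Hessian $Q^+$. Evaluate $\varphi$, $D$ and $J$ at $(h,V)=(Aw,AQA^\top)$, and put $\Delta=QA^\top\varphi$.

At $w+\Delta$, the gradient of the new loss term is $-A^\top\varphi$. This cancels the linear part $Q^{-1}\Delta$ of the old gradient. By (9), the Taylor remainder has norm

$$
O(\|\mathbf A\|)\Big(\sum_i|A_i\Delta|^4\Big)^{1/2}=\tilde O(P^{-1/2}).
$$

Strong convexity now gives

$$
w^+=w+QA^\top\varphi+\tilde O(P^{-1/2}). \tag{10}
$$

By (9) and (10), $\max_i|A_i(w^+-w)|=\tilde O(P^{-1/2})$. Hence $(Q^+)^{-1}=Q^{-1}+A^\top DA+\tilde O(P^{-1/2})$ in operator norm. The Woodbury identity yields

$$
\nabla^2\ell(Aw^+)\,AQ^+=JA\,Q+\tilde O(P^{-1/2}). \tag{11}
$$

**Step 4: self-consistency.** Let $\bar V=A\bar QA^\top$. Let $\bar\varphi$ and $\bar J$ be the values of $\varphi$ and $J$ at $(Aw_G,\bar V)$, and put $\bar z=Aw_G+\bar V\bar\varphi$. Thus $\bar\varphi=-\nabla\ell(\bar z)$. Define

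$$
H=I+P\,\mathbb E[A^\top\bar JA],\qquad S=P\,\mathbb E[A^\top\bar\varphi\bar\varphi^\top A],\qquad\bar C=H^{-1}SH^{-1}.
$$

These matrices have bounded operator norm, and $H\succeq I$.

We will use the exact identities

$$
I=Q+\sum_i\theta_iA_i^\top\nabla^2\ell_i\,A_iQ,\qquad ww^\top=-\sum_i\theta_iA_i^\top\nabla\ell_i\,w^\top .
$$

Multiply each by $R^\top$, take the expected trace, and apply Mecke's formula. Each sum becomes $P$ times the expectation of a term for one added object. These terms have bounded moments, so giving the added object weight one costs only $o(P)$. By (10) and (11),

$$
\operatorname{tr}R^\top=\operatorname{tr}\bar QR^\top+P\,\mathbb E\operatorname{tr}\big[JA\,Q(AR)^\top\big]+o(P),
$$

$$
\operatorname{tr}CR^\top=P\,\mathbb E\langle\varphi,ARw\rangle+P\,\mathbb E\langle\varphi,ARQA^\top\varphi\rangle+o(P).
$$

All the integrands are functions of $(Bw,BQB^\top)$. By Lemma 3, we may replace $(w,Q)$ in them by $(w_G,\bar Q)$. Gaussian integration by parts gives

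$$
P\,\mathbb E\langle\bar\varphi,ARw_G\rangle=-\operatorname{tr}[(H-I)CR^\top].
$$

Taking the supremum over $\|R\|\le1$, we obtain $\|H\bar Q-I\|_1=o(P)$ and $\|HC-S\bar Q\|_1=o(P)$. Therefore

$$
\|\bar Q-H^{-1}\|_1=o(P),\qquad\|C-\bar C\|_1=o(P). \tag{12}
$$

The same use of Mecke's formula, (10) and Lemma 3 evaluates the minimum of (8):

$$
P\,\mathbb E\mathcal E=P\,\mathbb E\ell(\bar z)+\tfrac12\operatorname{tr}\bar C+o(P). \tag{13}
$$

**Step 5: a rule that attains this value.** Put $\bar w=\bar C^{1/2}\zeta$ and $\bar u=H^{-1}A^\top\bar\varphi$. Then $P\,\mathbb E\bar u\bar u^\top=\bar C$, so $(\bar w,\bar u)$ is a rule at load $P$.

By (12) and the Powers–Størmer inequality, $\mathbb E|\bar w-w_G|^2=o(P)$. Also,

$$
\mathbb E\|A(\bar Q-H^{-1})A^\top\|=O\big(\|\bar Q-H^{-1}\|_1/P\big)=o(1).
$$

Hence

$$
\mathbb E|A(\bar w+\bar u)-\bar z|=o(1). \tag{14}
$$

Together with (13), this shows that $\operatorname{cost}(\bar w,\bar u)=P\,\mathbb E\mathcal E+o(P)$. The matrices $C$, $\bar Q$, $H$ and $S$ commute with every symmetry of the ensemble, so $\bar C$ is invariant.

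**Step 6: no rule does better.** Let $(w',u')$ be any rule at load $P$, with covariance $C'$. By Jensen's inequality, we may assume that $u'$ is a function of $(w',A)$. We first couple $w'$ to $\zeta$, jointly Gaussian and independent of $A$, so that

$$
\mathbb E[w'\bar w^\top]=P\,\mathbb E[u'\bar u^\top]. \tag{15}
$$

For $\|T\|\le1$, set $w'=C'^{1/2}(T\zeta+(I-TT^\top)^{1/2}\zeta')$, where $\zeta'$ is another independent standard Gaussian vector. Using pseudoinverses, consider the map

$$
T\ \longmapsto\ C'^{-1/2}\,P\,\mathbb E[u'\bar u^\top]\,\bar C^{-1/2}.
$$

By (3) and Cauchy–Schwarz, it sends the operator-norm unit ball into itself. It is continuous, because the law of $(w',A)$ does not depend on $T$ and $u'$ can be approximated in $L^2$ by bounded continuous functions. Brouwer's theorem gives a fixed point. Since $u'$ and $\bar u$ lie in the ranges of $C'$ and $\bar C$, this fixed point satisfies (15).

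Gaussian integration by parts and (15) now give, respectively,

$$
P\,\mathbb E\langle\bar\varphi,Aw'\rangle=-\mathbb E\langle w',(H-I)w_G\rangle,
$$

$$
P\,\mathbb E\langle\bar\varphi,Au'\rangle=P\,\mathbb E\langle u',H\bar u\rangle=\mathbb E\langle w',H\bar w\rangle .
$$

Adding these and using $\mathbb E|\bar w-w_G|^2=o(P)$, we find

$$
P\,\mathbb E\langle\bar\varphi,A(w'+u')\rangle=\mathbb E\langle w',\bar w\rangle+o(\sqrt P)\sqrt{\operatorname{tr}C'},
$$

uniformly over rules. The same computation for $(\bar w,\bar u)$, together with (14), gives $P\,\mathbb E\langle\bar\varphi,\bar z\rangle=\operatorname{tr}\bar C+o(P)$.

Finally, convexity gives $\ell(h)\ge\ell(\bar z)-\langle\bar\varphi,h-\bar z\rangle$. Take $h=A(w'+u')$ and use (13). This yields

$$
\operatorname{cost}(w',u')\ge P\,\mathbb E\mathcal E+\tfrac12\mathbb E|w'-\bar w|^2-o(\sqrt P)\sqrt{\operatorname{tr}C'}-o(P).
$$

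Since $\sqrt{\operatorname{tr}C'}\le(\mathbb E|w'-\bar w|^2)^{1/2}+O(\sqrt P)$, the right side is at least $P\,\mathbb E\mathcal E-o(P)$. With Step 5, this proves Theorem 3. ∎

### A.3 The optimal margin: proof of Theorem 2

We first show that a short convex combination of views must involve many objects.

**Lemma 4.** *Assume (A1), (A3) and $P\asymp N$. For each $\rho>0$ there is $b$ such that, for large $N$, the following holds with probability at least $1-\rho$. For all probability vectors $a\in\mathbb R^P$ and all $x_\mu\in\operatorname{conv}M_\mu$,*

$$
\sqrt P\,|a|\le b\Big(1+\Big|\sum_\mu a_\mu x_\mu\Big|\Big).
$$

*Proof.* Fix a small $\eta>0$. Call $s=(s_\mu)\in(\mathbb R^k)^P$ sparse if at most $\eta P$ of its blocks are nonzero. Let $\Xi$ be the supremum, over sparse unit vectors $s$, of

$$
\Big|\sum_{\mu\ne\nu}\langle X_\mu^\top s_\mu,X_\nu^\top s_\nu\rangle\Big| .
$$

The sum is four times the average, over subsets $T\subset[P]$, of its part with $\mu\in T$ and $\nu\notin T$.

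For fixed $T$, that part is a bilinear form in two sparse vectors. Its supremum is at most twice its maximum over nets with $\exp(O(\eta P\log(e/\eta)))$ elements. Given the objects outside $T$, each value on these nets is centered and sub-Gaussian, with scale $O(\|\mathbf X_{T^c}\|)$. Thus

$$
\mathbb E\Xi=O\big(N\sqrt{\eta\log(e/\eta)}\big).
$$

By (A3) and Markov's inequality, all $P$ convex hulls lie at distance at least $\sqrt N/(e^2L)$ from the origin, with probability $1-O(1/N)$. Choose $\eta$ small in terms of $\rho$. Then, with probability at least $1-\rho$, we have $\|\mathbf X\|=O(\sqrt N)$ and

$$
\Big|\sum_\mu a'_\mu x_\mu\Big|\ge c\sqrt N\,|a'|
$$

for all $a'$ with at most $\eta P$ nonzero entries.

Write $a=a'+a''$, where $a'$ keeps the $\lfloor\eta P\rfloor$ largest entries. Then $|a''|\le(\eta P)^{-1/2}$, and

$$
c\sqrt N\,|a'|\le\Big|\sum_\mu a_\mu x_\mu\Big|+O(\sqrt N)\,|a''| .
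$$

The claim follows. ∎

*Proof of Theorem 2.* A rule with $\operatorname{tr}C\le1$ has $\mathbb E|u|^2\le1/P$, and hence $\mathbb E|X(w+u)|=O(1)$. So $\kappa_c$ is bounded. Passing to a subsequence, we may assume $\kappa_c\to\kappa_0\ge0$. Both parts of the argument apply equally when only invariant $C$ are allowed.

*Lower bound.* Since $\kappa_*\ge0$, we may assume $\kappa_0>0$. Fix $0<\kappa<\kappa_0$, and take $\ell(h)=\beta(m(h)-\kappa)_-$. Then $\Phi\le1/2$ for large $N$. By Theorem 3, the minimizer $v$ satisfies $|v|\le1+o(1)$ in probability. Its violations $e_\mu=(m(X_\mu v)-\kappa)_-$ satisfy $\mathbb Ee_\mu\le1/\beta$.

Let $v_\mu$ be the minimizer without object $\mu$. Comparing the two minimization problems gives $\ell(X_\mu v)\le\ell(X_\mu v_\mu)$. Also $|v_\mu|^2\le2\mathcal E\le2\beta\kappa$, so $\mathbb E|v_\mu|^4\le4\beta\kappa\,\mathbb E\mathcal E=O(\beta)$. Since $v_\mu$ is independent of $X_\mu$, we get $\mathbb Ee_\mu^4=O(\beta)$. Hölder's inequality then gives

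$$
\mathbb Ee_\mu^2\le(\mathbb Ee_\mu)^{2/3}(\mathbb Ee_\mu^4)^{1/3}=O(\beta^{-1/3}).
$$

By convex duality, $\kappa_*$ is the norm of the shortest vector $z=\sum_\mu a_\mu x_\mu$ in the convex hull of all views. Suppose that $\kappa_*<\kappa$ and that the event of Lemma 4 holds. Then

$$
\kappa_*|v|\ge\langle z,v\rangle\ge\kappa-\sum_\mu a_\mu e_\mu\ge\kappa-b(1+\kappa)\Big(\frac1P\sum_\mu e_\mu^2\Big)^{1/2}.
$$

Let $N\to\infty$, then $\beta\to\infty$, and then $\rho\to0$. This shows that $\kappa_*\ge\kappa-o(1)$ in probability.

*Upper bound.* Suppose that $\Pr(\kappa_*\ge\kappa)$ stays bounded away from zero along a subsequence, for some $\kappa>0$. Use the same loss. On this event $\mathcal E\le1/2$, so Theorem 3 gives $\Phi\le1/2+o(1)$. There is therefore a rule with

$$
\operatorname{tr}C\le1+o(1),\qquad\mathbb E\big(m(X(w+u))-\kappa\big)_-\le1/\beta .
$$

Fix $\varepsilon\in(0,\kappa)$. Put $w'=w+\sqrt{t/N}\,\zeta$, where $t\in(0,1)$ and $\zeta$ is an independent standard Gaussian vector. Let $\mathcal B=\{m(X(w'+u))<\kappa-\varepsilon\}$. Markov's inequality, with the sixth moment of $|X\zeta|/\sqrt N$, gives

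$$
\Pr(\mathcal B)=O_\varepsilon(\beta^{-1}+t^3).
$$

Let $x_0$ be the shortest vector in $\operatorname{conv}M$, so that $m(Xx_0)\ge|x_0|^2$. Set $u'=u$ off $\mathcal B$. On $\mathcal B$, set

$$
u'=\big(\kappa+|m(Xw')|\big)\,x_0/|x_0|^2 .
$$

Then $m(X(w'+u'))\ge\kappa-\varepsilon$ almost surely. Since $|\langle v,x_0\rangle|=O(|Xv|)$ for every $v$, Hölder's inequality, (A1) and (A3) give

$$
P\,\mathbb Eu'u'^\top\preceq C+O\big(\Pr(\mathcal B)^{1/2}\big)\,I/N .
$$

Choose $t$ small and then $\beta$ large. The right side is then at most $C+tI/N$, which is the covariance of $w'$. Hence $(w',u')$ is a rule at load $P$.

Rescaling it gives $\kappa_0\ge(\kappa-\varepsilon)/\sqrt{1+t}$. As $\varepsilon$ and $t$ can be arbitrarily small, $\kappa\le\kappa_0$. ∎

### A.4 Regular ensembles: proof of Proposition 1

Labels affect neither (A1) nor (A2). Write $\bar Y=\mathbb EY$ and

$$
\Sigma=\mathbb EX^\top X=\bar Y^\top\bar Y+\Sigma_0,\qquad k\sigma^2I\preceq\Sigma_0\preceq O(1)I .
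$$

The sub-Gaussian norm of $|Xv|$ is $O(|\bar Yv|+|v|)=O(|\Sigma^{1/2}v|)$. This is (A1) for the whitened object $X\Sigma^{-1/2}$.

Let $\dim W\ge\delta N$, and put $W'=\Sigma^{-1/2}W\cap\ker Y\cap\ker\bar Y$. This subspace is independent of $Z$ and has dimension $d\ge\delta N-2k$. For $v\in W'$, we have $Xv=\sigma Zv$ and $|\Sigma^{1/2}v|=O(|v|)$. Consequently,

$$
s_k(X\Sigma^{-1/2}\Pi_W)\ge c\,s_k(Z\Pi_{W'}).
$$

Given $Y$, we have $s_k(Z\Pi_{W'})^{-2}\le\operatorname{tr}(Z\Pi_{W'}Z^\top)^{-1}$. The right side is a sum of $k$ inverse chi-squared variables, each with $d-k+1$ degrees of freedom. Its $L^{\log N}$ norm is $O(1/(\delta N))$, which proves (A2). ∎
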